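# Quasi-Polynomially Conditioned Invariant Parallelotopes for Well-Damped Neural Network Controlled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval methods certify invariant parallelotopes of neural network controlled systems after a linear change of coordinates $T$, which amplifies the bounds on nonlinearity and disturbance by up to its condition number. Eigenvector bases and scaled Schur bases can be exponentially ill-conditioned in the dimension $n$. We show that well-damped systems admit a quasi-polynomial alternative. If the linearization satisfies $\|A\|\le L$ and $\|e^{(1+\mathrm i)tA}\|\le Me^{-\alpha t}$, then a real $T$ of condition number at most $Mn^{O(\log n)}$ makes $TAT^{-1}$ strictly diagonally dominant, with an implied constant depending only on $L/\alpha$. An embedding system then certifies a nested family of invariant parallelotopes, provided the nonlinearity and disturbance are small on the inverse of this scale. The proof rests on a new normal form. Every real matrix with numerical range in a fixed compact subset of the open unit disc is within $\varepsilon$ of a real Jordan matrix in a basis of condition number $\exp O(\log^2(n/\varepsilon))$, with the error measured in that basis.

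## I. Introduction

A robustly forward invariant set turns a finite computation into a safety guarantee for all time. Harapanahalli, Jafarpour and Coogan [1] certify such sets for neural network controlled systems by one evaluation of an interval embedding system, and obtain a nested family of them from one trajectory. Axis-aligned boxes often fail this test, so they work with boxes in coordinates $y=Tx$, which are parallelotopes in the original state. They take $T$ from the Jordan decomposition of the linearization $A$.

The test is cheap in high dimension, but its success depends on two competing properties of $T$. The matrix $TAT^{-1}$ should be diagonally dominant, so that the linear flow enters the box. At the same time $T$ should be well conditioned, because it amplifies the Jacobian bounds, the relaxation error of the network and the disturbance. This paper asks whether both properties can be achieved without a loss exponential in the dimension.

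*Literature review.* If every eigenvalue of $A$ satisfies $\operatorname{Re}\lambda+|\operatorname{Im}\lambda|<0$, a scaled real Jordan basis gives an invariant parallelotope [2], [3]. Another classical construction rescales a triangular form [4]. Eigenvector bases and scaled Schur bases can both be exponentially ill-conditioned, even for Euclidean contractions with fixed margins (Section VI), and we know of no earlier general bound that is subexponential in $n$. The follow-up work [5] admits polytopes with more faces, and still uses a Jordan basis in one of its experiments. Ellipsoidal certificates [6] avoid this choice of basis, at the cost of semidefinite programming.

The closest results come from numerical linear algebra. Banks, Kulkarni, Mukherjee and Srivastava [7] proved a conjecture of Davies [8]: if $\|A\|\le1$, some $A+E$ with $\|E\|\le\delta$ has an eigenvector basis of condition number at most $4n^{3/2}(1+1/\delta)$. Later work also separates the eigenvalues [9] and removes the randomness [10]. These theorems measure $E$ in the *original* basis. In the new basis they bound it only by $O(n^{3/2})$, however small $\delta$ is, and the exponent of $1/\delta$ cannot be lowered uniformly in $n$ [7]. They therefore do not give diagonal dominance. Arnold's normal form [11] is stable under perturbation, but only near a given Jordan matrix.

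*Contributions.* Theorem 1 is an approximate Jordan form with error $\varepsilon$ in the *new* basis and condition number $\exp O(\log^2(n/\varepsilon))$. It applies to every real matrix after scaling its numerical range into a fixed compact subset of the open unit disc. Theorem 2 deduces that a well-damped matrix can be made diagonally dominant with condition number $Mn^{O(\log n)}$, where $M$ is an overshoot constant and the ratio of norm to damping margin is fixed. Theorem 3 turns this into a guarantee for the embedding system of [1] under explicit smallness conditions. Proposition 2 shows that the damping threshold cannot be relaxed and that the squared logarithm is optimal for our normal form. These are existence results, and we do not optimize constants.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms. Set $\kappa(T)=\|T\|_\infty\|T^{-1}\|_\infty$ and $\kappa_2(T)=\|T\|\|T^{-1}\|$, which differ by a factor of at most $n$. Let
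$$\mu_\infty(Q)=\max_i\Big(Q_{ii}+\sum_{j\ne i}|Q_{ij}|\Big),\qquad \mathcal B(r)=\{x:\|x\|_\infty\le r\}.$$
Absolute values and inequalities of arrays are entrywise, and $\mathbf 1$ is the all-ones vector. The $k\times k$ matrix $J_k$ has ones on its superdiagonal and zeros elsewhere. The numerical range $W(A)=\{x^*Ax:\|x\|=1\}$ satisfies $\|(z-A)^{-1}\|\le1/\operatorname{dist}(z,W(A))$. A subset of $\mathbb C$ is *symmetric* if it is closed under conjugation.

## II. Problem Statement

Consider a plant in feedback with a neural network $N$,
$$\dot x=f^{\mathsf c}(x,w):=f(x,N(x),w),\qquad x\in\mathbb R^n,\ w\in\mathcal W,\tag{1}$$
where $f^{\mathsf c}$ is locally Lipschitz and disturbance signals are piecewise continuous.

**Assumption 1** (First-order enclosure). There are $r>0$, a real matrix $A$, a matrix $\Delta\ge0$ and a vector $\eta\ge0$ such that
$$|f^{\mathsf c}(x,w)-Ax|\le\Delta|x|+\eta\qquad\text{for all }x\in\mathcal B(r),\ w\in\mathcal W.$$

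Interval Jacobians of the plant and affine bounds on the network, computed on $\mathcal B(r)$ as in [1], produce such an enclosure. In coordinates $y=Tx$ it gives the inclusion function
$$[\mathsf G](\underline y,\overline y)=\big(T[A-\Delta,A+\Delta]T^{-1}\big)[\underline y,\overline y]+T[-\eta,\eta],\tag{2}$$
evaluated in interval arithmetic and valid for boxes inside $T\mathcal B(r)$.

The *embedding system* moves $\underline y_i$ at the lower bound of $\mathsf G_i$ on the $i$th lower face of the box, and $\overline y_i$ at the upper bound on the $i$th upper face. If
$$\dot{\underline y}\ge0\quad\text{and}\quad\dot{\overline y}\le0,\tag{3}$$
then $T^{-1}[\underline y,\overline y]$ is robustly forward invariant [1, Theorem 2].

**Assumption 2** (Damping). There are $L,M,\alpha>0$ such that $\|A\|\le L$ and $\|e^{(1+\mathrm i)tA}\|\le Me^{-\alpha t}$ for all $t\ge0$.

Such constants exist exactly when every eigenvalue satisfies $\operatorname{Re}\lambda+|\operatorname{Im}\lambda|<0$, that is, has damping ratio above $1/\sqrt2$. Assumption 2 is thus a quantitative form of the classical condition. For instance, every $A$ with $\|A+I\|\le0.7$ satisfies it with $L=2$, $M=1$ and $\alpha=0.01$.

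We seek a $T$ for which (3) holds and $\kappa(T)$ grows slowly with $n$.

## III. Auxiliary Inputs and Outputs

We attach artificial inputs and outputs to $A$ so that the transfer function resembles a $k$-step delay on the unit circle and is very large at most points near the spectrum. The delay will supply Jordan blocks. The large gain will decouple them from the zero dynamics, which will be nearly diagonal.

In Sections III and IV, $\Omega$ is a symmetric convex open set with $0\in\Omega\subset\{|z|\le\rho\}$ for some $\rho<1$, and $\mathcal K\subset\Omega$ is compact. The matrix $A\in\mathbb R^{n\times n}$ is arbitrary subject to $W(A)\subset\mathcal K$. Put $R(z)=(z-A)^{-1}$. After enlarging $\mathcal K$ slightly within $\Omega$, we have
$$\|R(z)\|=O(1)\qquad(z\notin\mathcal K).\tag{4}$$
Implied constants depend only on $(\Omega,\mathcal K)$. The parameter $\nu\ge n$ exceeds a sufficiently large constant of the same kind. A plane set is *negligible* if its area is $O(\nu^{-10})$.

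### A. A Scalar Transfer Function With Prescribed Poles

**Lemma 1** (Approximate delay). There is a compact $\mathcal K'\subset\Omega$, independent of $\nu$ and containing $\mathcal K\cup\{0\}$ in its interior, and there are positive integers $k,q=O(\log\nu)$ with $q$ even, such that the following holds. For every symmetric set of distinct points $z_1,\dots,z_q\in\mathcal K$, some real rational function $h(z)=\sum_i\omega_i/(z-z_i)$ satisfies

i) $|h(z)-z^{-k}|\le\nu^{-5}$ for $z\notin\mathcal K'$;

ii) $|h(z)|\ge\nu^{20}$ on $\Omega$ outside a negligible set.

*Proof.* Let $\psi$ map $\Omega$ conformally onto the unit disc, with $\psi(0)=0$ and $\psi'(0)>0$. It commutes with conjugation. Put $\Omega_r=\{|\psi|<r\}$, fix $r_0<1$ with $\mathcal K\subset\Omega_{r_0}$, and define
$$b(z)=\prod_{i=1}^q\frac{\psi(z)-\psi(z_i)}{1-\overline{\psi(z_i)}\psi(z)},\qquad\beta_\pm(r)=\frac{r\pm r_0}{1\pm rr_0}.$$
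For $r_0\le r<1$, we have $|b|\le\beta_+(r)^q$ on $\Omega_r$ and $|b|\ge\beta_-(r)^q$ on $\partial\Omega_r$. Both $\beta_\pm(r)$ are below one and tend to one as $r\to1$. We can therefore fix $r_0<r_1<r_2<r_3<r_4<1$ and $s$ such that
$$\beta_+(r_0)<\beta_-(r_1),\qquad\beta_+(r_2)<s<\beta_-(r_3).$$
Let $\mathcal K'$ be the closure of $\Omega_{r_4}$, and let $k$ be the least integer with $\rho^{-k}\ge2\nu^{30}$.

Let $b_k$ be the Taylor polynomial of $b$ at $0$ of degree $k-1$. The functions
$$F_0=\frac{b-b_k}{z^kb},\qquad F_1=\frac{s^q}{b}$$
are holomorphic in $\Omega$ apart from at most simple poles at the $z_i$. Let $h_0,h_1$ be the sums of their principal parts. Both are real rational functions.

Cauchy's estimates on a fixed disc in $\Omega_{r_0}$ give $|\zeta^{-k}b_k(\zeta)|\le e^{O(k)}\beta_+(r_0)^q$ on $\partial\Omega_{r_1}$. Hence, for $z\notin\Omega_{r_2}$,
$$|z^{-k}-h_0(z)|=\left|\frac1{2\pi\mathrm i}\oint_{\partial\Omega_{r_1}}\frac{b_k(\zeta)\,d\zeta}{\zeta^kb(\zeta)(z-\zeta)}\right|\le e^{O(k)}\left(\frac{\beta_+(r_0)}{\beta_-(r_1)}\right)^q.$$
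The Cauchy integral of $F_1$ over $\partial\Omega_{r_3}$ bounds both $|h_1|$ outside $\mathcal K'$ and $|F_1-h_1|$ on $\Omega_{r_2}$ by $O((s/\beta_-(r_3))^q)$. Moreover, $|F_1|\ge(s/\beta_+(r_2))^q$ on $\Omega_{r_2}$.

Take $q$ to be a large constant even multiple of $k$. Then these three upper bounds are at most $\nu^{-5}/2$, and the lower bound is at least $2\nu^{30}$. Thus $h=h_0+th_1$ satisfies i) for every $t\in[0,1]$, and $\max(|h_0|,|h_1|)\ge\nu^{30}$ throughout $\Omega$.

Choose $t$ uniformly and fix $z\in\Omega$ different from the $z_i$. If $|h_1(z)|<\nu^{30}/2$, then $|h(z)|\ge\nu^{30}/2$. Otherwise $|h(z)|<\nu^{20}$ has probability at most $4\nu^{-10}$. By Fubini's theorem, some $t$ gives ii). ∎

### B. A Matrix Transfer Function

We use one elementary probability estimate. Let $p$ be a nonzero complex polynomial in independent variables uniform on $[0,1]$, of degree at most one in the variable $t$. Then
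$$\Pr\big(|\partial_tp/p|>\Theta\big)\le2/\Theta.\tag{5}$$
Indeed, for almost every value of the other variables, the quotient is either zero or $1/(t-t_0)$ for some $t_0\in\mathbb C$.

For $B\in\mathbb R^{n\times d}$ and $C\in\mathbb R^{d\times n}$, define
$$G(z)=CR(z)B,\qquad P(z)=\begin{pmatrix}z-A&B\\C&0\end{pmatrix}.$$
The pencil $P$ is Rosenbrock's system matrix [12]. Bordering a matrix to remove its small singular values is the Grushin method [13]. When $d=0$, we set $P(z)=z-A$ and omit all statements about $B$, $C$ and $G$.

**Proposition 1** (Auxiliary channels). There are $\Gamma$ with $\nu^{20}\le\Gamma\le\exp O(\log^2\nu)$, an integer $0\le d\le n$, and real $B,C$ of norm at most $2\Gamma$, such that

i) $\|G(z)-z^{-k}I\|\le2\nu^{-5}$ for $z\notin\mathcal K'$;

ii) $\|G(z)^{-1}\|\le\nu^{-5}$ and $\|P(z)^{-1}\|\le\Gamma^{24}$ on $\Omega$ outside a negligible set.

*Proof.* Put
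$$\sigma=\nu^{-10},\qquad\Gamma=\nu^{20}(2/\sigma)^q,\qquad\delta=\Gamma^{-5},\qquad\tau=\Gamma^{-7}.$$

(Number of channels). Let $Z_j$ be the set of $z$ at which $z-A$ has at least $j$ singular values not exceeding $\tau$. For $j\ge1$ it is symmetric and, by (4), contained in $\mathcal K$. Let $d$ be the largest $j\ge1$ for which $Z_j\cap\{\operatorname{Im}z\ge\sigma\}$ contains $q/2$ points at mutual distance at least $\sigma$. Put $d=0$ if there is no such $j$.

By maximality, $Z_{d+1}$ is covered by the strip $|\operatorname{Im}z|<\sigma$ and fewer than $q$ discs of radius $\sigma$, so it is negligible. If $d=0$, then $\|P(z)^{-1}\|\le1/\tau$ outside $Z_1$ and we are done. Assume $d\ge1$.

(Construction). The $q/2$ points and their conjugates form a $\sigma$-separated set $z_1,\dots,z_q\in Z_d$. Choose $X_i\in\mathbb C^{n\times d}$ with orthonormal columns, conjugate at conjugate points, such that $E_i=(A-z_i)X_i$ has norm at most $\tau$. Let $h$ be given by Lemma 1, and let $p_i$ be the Lagrange polynomials of these points. Define the real matrices
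$$B_0=\sum_i\omega_iX_i,\qquad C_0=\sum_iX_i^*p_i(A).$$

On the unit circle, $|p_i|\le(2/\sigma)^q$ and $|h|\le2$. Integrating over that circle gives $\omega_i=\frac1{2\pi\mathrm i}\oint hp_i$ and $p_i(A)=\frac1{2\pi\mathrm i}\oint p_iR$. Together with (4) and the identity $R(z)X_j=(X_j+R(z)E_j)/(z-z_j)$, this yields
$$\sum_i|\omega_i|\le\Gamma,\qquad\|C_0\|\le\Gamma,\qquad\|C_0X_j-I\|\le\Gamma\tau.\tag{6}$$
Set $B=B_0+\delta U$ and $C=C_0+\delta V$, where all entries of $U$ and $V$ are independent and uniform on $[0,1]$. Then $\|U\|,\|V\|\le\nu$ and $\|B\|,\|C\|\le2\Gamma$.

(Part i). Suppose $z$ is at distance at least $\sigma$ from every $z_i$, and put $X(z)=\sum_i\omega_iX_i/(z-z_i)$. Then $(z-A)X=B-E$ and $CX=hI+E'$, where
$$E=\delta U+\sum_i\frac{\omega_iE_i}{z-z_i},\qquad E'=\sum_i\frac{\omega_i(CX_i-I)}{z-z_i}.$$
By (6), $\|E\|\le\nu\delta+\Gamma^2\tau\le2\nu\delta$ and $\|E'\|\le\Gamma^2(\Gamma\tau+\nu\delta)\le\Gamma^{-2}$. Off the spectrum of $A$ we obtain
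$$G=hI+E'+CRE.\tag{7}$$
For $z\notin\mathcal K'$, the last two terms are $O(\Gamma^{-2})$ by (4). Lemma 1 now gives i) for every $U,V$.

(Part ii). Fix $z\in\Omega$ outside $Z_{d+1}$ and the spectrum of $A$, at distance at least $\sigma$ from every $z_i$, and with $|h(z)|\ge\nu^{20}$. These conditions exclude a negligible set that does not depend on $U,V$. Let the columns of $Y$ be orthonormal right singular vectors for the $d$ smallest singular values of $z-A$.

Both $\det G(z)$ and $\det(CY)$ are nonzero polynomials in $(U,V)$, since their top-degree parts are $\delta^{2d}\det(VRU)$ and $\delta^d\det(VY)$. They have degree at most one in each entry, and
$$\frac{\partial_{U_{ia}}\det G}{\det G}=\delta\,(G^{-1}CR)_{ai},\qquad\frac{\partial_{V_{ai}}\det(CY)}{\det(CY)}=\delta\,\big(Y(CY)^{-1}\big)_{ia}.$$
Apply (5) with $\Theta=\nu^{12}$ to these at most $2\nu^2$ quotients. With probability at least $1-4\nu^{-10}$,
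$$\|G^{-1}CR\|,\ \|(CY)^{-1}\|\le\nu^{13}/\delta\le\Gamma^6.\tag{8}$$

Assume (8). Multiplying (7) on the left by $G^{-1}$ gives $(|h|-1)\|G^{-1}\|\le1+2\nu^{14}$, so $\|G^{-1}\|\le\nu^{-5}$. The factor $\delta$ cancels in this step, which is why a polynomial lower bound on $|h|$ suffices.

Next write any vector $y$ as $Ya+y'$ with $Y^*y'=0$. Since $z\notin Z_{d+1}$, we have $\|y'\|\le\|(z-A)y\|/\tau$. Also $a=(CY)^{-1}(Cy-Cy')$. Hence
$$\|y\|\le\Gamma^{15}\big(\|(z-A)y\|+\|Cy\|\big).\tag{9}$$
Suppose $P(z)(y,g)=(x,v)$ is a unit vector. Then $g=G^{-1}(CRx-v)$, so $\|g\|\le2\Gamma^6$. Substituting $(z-A)y=x-Bg$ and $Cy=v$ in (9) gives $\|y\|\le\Gamma^{23}$. Thus $\|P(z)^{-1}\|\le\Gamma^{24}$.

By Fubini's theorem, the set where either bound in ii) fails has expected area $O(\nu^{-10})$. Some choice of $U,V$ therefore satisfies ii). ∎

## IV. An Approximate Jordan Form

We first convert bounds that hold outside a negligible set into bounds along a fine grid. Splitting a spectrum by a grid on which an inverse stays bounded is the shattering idea of [9]. Our proof uses the classical length–area method.

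**Lemma 2** (A good grid). Let $\gamma=\nu^{-2}$. Consider at most $5\nu^2$ real rational functions of degree at most $\nu$, each of modulus at most one on $\Omega$ outside a negligible set. There is a symmetric rectangular grid, with cell widths in $[\gamma,3\gamma]$ and heights in $[\gamma,4\gamma]$, such that every closed cell meeting $\mathcal K'$ lies in $\Omega$ and all the functions have modulus at most two on its boundary.

*Proof.* For one such function $F$, put $\phi=\min(\max(|F|,1),2)$. A nonconstant $F$ takes each value at most $\nu$ times, so $\int_{|F|<2}|F'|^2\le4\pi\nu$. By Cauchy–Schwarz, $\int_\Omega|\nabla\phi|=O(\nu^{-9/2})$.

Call a vertical line *bad for $F$* if it contains a segment in $\Omega$, of length at least $\gamma$, on which $\sup|F|>2$. Along that segment, either $\phi$ varies by one or $|F|>1$ throughout. By Fubini's theorem, the bad abscissas have measure $O(\nu^{-9/2}+\nu^{-10}/\gamma)$. Over all the functions, their measure is $O(\nu^{-5/2})<\gamma$. The same holds for horizontal lines.

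Choose a good abscissa in each $[2j\gamma,(2j+1)\gamma]$, $j\in\mathbb Z$. Choose a good ordinate in each $[(2j+1)\gamma,(2j+2)\gamma]$, $j\ge0$, and include its negative, which is good by symmetry. The cells have diameter at most $5\gamma$, so those meeting $\mathcal K'$ lie in $\Omega$. Their sides have length at least $\gamma$ and lie on good lines. ∎

**Theorem 1** (Approximate Jordan form). Let $\Omega$ be a symmetric convex open set containing $0$, with closure in the open unit disc, and let $\mathcal K\subset\Omega$ be compact. There is $c=c(\Omega,\mathcal K)$ with the following property. For every $A\in\mathbb R^{n\times n}$ with $W(A)\subset\mathcal K$ and every $\varepsilon\in(0,1/2]$, some real invertible $T$ satisfies
$$\kappa(T)\le\exp\big(c\log^2(n/\varepsilon)\big),\qquad\big\|TAT^{-1}-(\Lambda\oplus J_k^{\oplus d})\big\|_\infty\le\varepsilon.$$
Here $d\ge0$, $1\le k\le c\log(n/\varepsilon)$, and $\Lambda$ is a direct sum of real blocks $(\lambda)$ and $\left(\begin{smallmatrix}\operatorname{Re}\lambda&-\operatorname{Im}\lambda\\\operatorname{Im}\lambda&\operatorname{Re}\lambda\end{smallmatrix}\right)$ with $\lambda\in\Omega$.

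*Proof.* Let $\nu$ be the larger of $n/\varepsilon$ and a large constant, and take $B,C$ from Proposition 1. Apply Lemma 2 to the entries of $\Gamma^{-24}P^{-1}$ and $\nu^5G^{-1}$. They have degree at most $n$, by Cramer's rule and because $-G^{-1}$ is the lower right block of $P^{-1}$. On the boundary of each cell meeting $\mathcal K'$,
$$\|P^{-1}\|\le\Gamma^{25},\qquad\|G^{-1}\|\le2\nu^{-4}.\tag{10}$$

(Counting zeros). We have $\det P=(-1)^d\det(z-A)\det G$. On the closed unit disc outside $\mathcal K'$, Proposition 1 gives $\|z^kG-I\|\le2\nu^{-5}$. By the argument principle, $\det P$ has exactly $n-kd$ zeros in the unit disc, all in $\mathcal K'$. By (10), none lies on the grid. Let $\mathcal C_l$ be the cells containing zeros, $\lambda_l$ their centres and $n_l$ their numbers of zeros with multiplicity. Then
$$\sum_ln_l+kd=n.\tag{11}$$

(Coordinates for the zero dynamics). Put $F(z)=\operatorname{diag}(\Gamma^{-26}I_n,I_d)P(z)^{-1}$. Define $\Phi_l:\mathbb C^{n+d}\to\ell^2(\mathbb N_0;\mathbb C^{n+d})$ by
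$$(\Phi_lu)_j=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal C_l}\Big(\frac{z-\lambda_l}{5\gamma}\Big)^jF(z)u\,dz.$$
The contour has length at most $14\gamma$, and $|z-\lambda_l|\le5\gamma/2$ on it. Therefore
$$\|\Phi_lu\|\le3\gamma\max_{\partial\mathcal C_l}\|Fu\|.\tag{12}$$

By the Weierstrass form of a regular pencil [14, Ch. XII], $F(z)$ differs from a function holomorphic near $\mathcal C_l$ by a term $H(z-Z)^{-1}H'$, where $Z$ has size $n_l$ and spectrum inside $\mathcal C_l$. So $\Phi_lu$ depends only on $H'u$, and the range $\mathcal H_l$ of $\Phi_l$ has dimension at most $n_l$.

For $x\in\mathbb C^n$, define $m_l(x)=\Phi_l(x,0)$ and
$$m(x)=(m_l(x))_l,\qquad\xi(x)=(Cx,CAx,\dots,CA^{k-1}x).$$
Multiplying $P(z)(x,0)=(zx-Ax,Cx)$ by $F(z)$ shows that
$$F(z)(Ax,0)=zF(z)(x,0)+F(z)(0,Cx)-(\Gamma^{-26}x,0).$$
The last term contributes nothing to the contour integrals. Writing $\mathsf S$ for the backward shift on $\ell^2$, we get
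$$m_l(Ax)=\lambda_lm_l(x)+5\gamma\,\mathsf Sm_l(x)+\Phi_l(0,Cx).$$
By (10), $\|F(z)(0,v)\|\le3\nu^{-4}\|v\|$ on each contour. Let $\Lambda$ act on $\mathcal H_l$ as multiplication by $\lambda_l$. There are at most $\nu$ cells $\mathcal C_l$, so (12) gives
$$\|m(Ax)-\Lambda m(x)\|\le5\nu^{-2}\|m(x)\|+9\nu^{-11/2}\|\xi(x)\|.\tag{13}$$

(The end of the chain). Write $(y(z),g(z))=P(z)^{-1}(x,0)$. Then
$$Gg=CRx,\qquad Rx=y+RBg.\tag{14}$$
Let $g_-$ be the sum of the principal parts of $g$ in the unit disc. On the unit circle, it is the negative-frequency part of $g$. Expanding the Cauchy kernel about each $\lambda_l$ gives
$$g_-(z)=\sum_l\sum_{j\ge0}\frac{(5\gamma)^j}{(z-\lambda_l)^{j+1}}\begin{pmatrix}0&I_d\end{pmatrix}m_l(x)_j\qquad(|z|=1).$$
Since $|z-\lambda_l|\ge1-\rho$, we have $\|g_-\|_{L^2}=O(\sqrt\nu\,\|m(x)\|)$, using normalized measure on the circle.

By (14), the function $z^kCRx=\sum_{j\ge0}z^{k-1-j}CA^jx$ is within $2\nu^{-5}\|g\|_{L^2}$ of $g$ in $L^2$. Its nonnegative-frequency part has norm $\|\xi(x)\|$, and its coefficient of $z^{-1}$ is $CA^kx$. Comparing each of these with the corresponding part of $g$ yields
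$$\|g\|_{L^2}\le2\big(\|\xi(x)\|+\|g_-\|_{L^2}\big),\tag{15}$$
$$\|CA^kx\|\le\|g_-\|_{L^2}+2\nu^{-5}\|g\|_{L^2}=O\big(\sqrt\nu\,\|m(x)\|+\nu^{-5}\|\xi(x)\|\big).\tag{16}$$

Now define
$$Tx=(\nu^3m(x),\xi(x))\in\Big(\bigoplus_l\mathcal H_l\Big)\oplus\mathbb C^{kd}.$$
The only nonzero block of $\xi(Ax)-(J_k\otimes I_d)\xi(x)$ is $CA^kx$. Hence (13) and (16) give
$$\big\|TAx-\big(\Lambda\oplus(J_k\otimes I_d)\big)Tx\big\|=O(\nu^{-2})\|Tx\|.\tag{17}$$

(Condition number). By (4), $\|A^j\|=O(1)$ for all $j\ge0$. With (10) and (12), this gives $\|Tx\|\le\Gamma^{26}\|x\|$. Conversely, integrating the second identity of (14) over the unit circle gives
$$x=\Gamma^{26}\sum_l\begin{pmatrix}I_n&0\end{pmatrix}m_l(x)_0+\frac1{2\pi\mathrm i}\oint RBg\,dz.$$
By (15), the integral is $O(\Gamma)\|Tx\|$, so $\|x\|\le\Gamma^{27}\|Tx\|$. Thus $T$ is injective. By (11) its target has dimension at most $n$, so $T$ is bijective and $\kappa_2(T)\le\Gamma^{53}$.

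(Real coordinates). For real $x$, conjugate cells have conjugate vectors $m_l(x)$. A self-conjugate cell has a real centre, and its space $\mathcal H_l$ has a real orthonormal basis. For each pair of distinct conjugate cells, choose conjugate orthonormal bases. Then replace each coordinate pair $(\zeta,\bar\zeta)$ by $\sqrt2(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$, which is a unitary change of coordinates.

Now $T$ is a real matrix and $\Lambda$ has the stated form. A permutation turns $J_k\otimes I_d$ into $J_k^{\oplus d}$. By (17), the error in the infinity norm is $O(\nu^{-3/2})\le\varepsilon$. Finally, $\kappa(T)\le n\Gamma^{53}=\exp O(\log^2\nu)$. ∎

One consequence needs no hypothesis on the matrix.

**Corollary 1** (From the spectral norm to the infinity norm). For every $\theta>0$ there is $c=c(\theta)$ such that every $A\in\mathbb R^{n\times n}$ admits a real $T$ with
$$\|TAT^{-1}\|_\infty\le(\sqrt2+\theta)\|A\|,\qquad\kappa(T)\le\exp(c\log^22n).$$

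*Proof.* For $A\ne0$, apply Theorem 1 to $A/((1+\theta/2)\|A\|)$, with $\mathcal K$ and $\Omega$ discs centred at zero. The normal form has infinity norm at most $\sqrt2$. Choose $\varepsilon$ with $(1+\theta/2)(\sqrt2+\varepsilon)\le\sqrt2+\theta$. ∎

## V. Invariant Parallelotopes

We return to continuous time. After a shift and a scaling, each Jordan block of Theorem 1 becomes a cascade of first-order lags, which is diagonally dominant.

**Theorem 2** (Diagonal dominance). Let $A\in\mathbb R^{n\times n}$ satisfy Assumption 2, and let $\theta\in(0,1)$. There is a real $T$ with
$$\mu_\infty(TAT^{-1})\le-\theta\alpha,\qquad\kappa(T)\le M\exp(c\log^22n),$$
where $c$ depends only on $L/\alpha$ and $\theta$.

*Proof.* Rescale time so that $L=1$, and fix $\theta\alpha<\alpha_3<\alpha_2<\alpha_1<\alpha$. Constants in this proof depend only on $\alpha$ and $\theta$.

(Removing the overshoot). The function $e^{\zeta(A+\alpha I)}$ has exponential type. Since $A$ is real, its norm is at most $M$ on both edges of the sector $\Sigma=\{|\arg\zeta|\le\pi/4\}$. By the Phragmén–Lindelöf principle, this bound holds throughout $\Sigma$. Define
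$$\|x\|_*^2=\int_\Sigma e^{2\alpha_1\operatorname{Re}\zeta}\|e^{\zeta A}x\|^2\,d\operatorname{area}(\zeta).$$
Then $\|x\|_*=O(M)\|x\|$, and the part of the integral with $|\zeta|\le1$ gives $\|x\|=O(1)\|x\|_*$. Since $\Sigma$ is symmetric, $\|x\|_*=\|Sx\|$ for a real matrix $S$, and $\kappa_2(S)=O(M)$.

Because $A$ commutes with $e^{\zeta A}$, we have $\|Ax\|_*\le\|x\|_*$. Translation by $(1\pm\mathrm i)t$ maps $\Sigma$ into itself, so $\|e^{(1\pm\mathrm i)tA}x\|_*\le e^{-\alpha_1t}\|x\|_*$. Differentiating at $t=0$ gives
$$W(SAS^{-1})\subset\mathcal K_0:=\{|z|\le1,\ \operatorname{Re}z+|\operatorname{Im}z|\le-\alpha_1\}.$$

(Applying the normal form). Choose $a>\alpha_2$ with $2a(\alpha_1-\alpha_2)>1$. On $\mathcal K_0$ we have $|z+a|^2\le a^2-2a\alpha_1+1<(a-\alpha_2)^2$. So both $\mathcal K_0$ and $-a$ lie in
$$\Omega_0=\{|z+a|<a-\alpha_2,\ \operatorname{Re}z+|\operatorname{Im}z|<-\alpha_2\}.$$
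The map $z\mapsto(z+a)/(a-\alpha_3)$ takes $(\Omega_0,\mathcal K_0)$ to a pair admissible in Theorem 1. Apply that theorem to $(SAS^{-1}+aI)/(a-\alpha_3)$ with $\varepsilon=\min\{1/2,(\alpha_3-\theta\alpha)/a\}$. Call the resulting matrix $T_1$, and put $T=T_1S$.

Up to an error of infinity norm at most $a\varepsilon$, the matrix $TAT^{-1}$ is a direct sum of two kinds of blocks. Those coming from $\Lambda$ have $\mu_\infty=\operatorname{Re}\lambda+|\operatorname{Im}\lambda|<-\alpha_2$, for some $\lambda\in\Omega_0$. The others equal $-aI+(a-\alpha_3)J_k$ and have $\mu_\infty\le-\alpha_3$. Hence $\mu_\infty(TAT^{-1})\le-\alpha_3+a\varepsilon\le-\theta\alpha$. Finally, $\kappa(T)\le n\kappa(T_1)\kappa_2(S)$. ∎

**Theorem 3** (A certified nested family). Let system (1) satisfy Assumptions 1 and 2. Take $T$ from Theorem 2 with $\theta=1/2$, scaled so that $\|T^{-1}\|_\infty=1$, and write $\kappa=\kappa(T)\le M\exp(c\log^22n)$. Suppose that
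$$\|\Delta\|_\infty\le\frac{\alpha}{4\kappa},\qquad\|\eta\|_\infty\le\frac{\alpha r}{4\kappa}.\tag{18}$$
Start the embedding system of (2) at $[-r\mathbf1,r\mathbf1]$, and let $\mathcal P(t)=T^{-1}[\underline y(t),\overline y(t)]$. Then

i) test (3) holds for all $t\ge0$, so the $\mathcal P(t)$ are nested robustly forward invariant parallelotopes;

ii) $\mathcal B(r/\kappa)\subset\mathcal P(0)\subset\mathcal B(r)$;

iii) every solution of (1) starting in $\mathcal P(0)$ satisfies
$$x(t)\in\mathcal P(t)\subset\mathcal B\big(re^{-\alpha t/4}+4\kappa\|\eta\|_\infty/\alpha\big).$$

*Proof.* Part ii) follows from $\|T^{-1}\|_\infty=1$ and $\|T\|_\infty=\kappa$.

Put $Q=TAT^{-1}$ and $D=|T|\Delta|T^{-1}|$. The interval matrix in (2) is $[Q-D,Q+D]$. Define $H_{ii}=Q_{ii}+D_{ii}$ and $H_{ij}=|Q_{ij}|+D_{ij}$ for $i\ne j$. On boxes $[-v,v]$, the embedding system reduces to
$$\dot v=Hv+|T|\eta,\qquad v(0)=r\mathbf1.$$
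The off-diagonal entries of $H$ are nonnegative, so $e^{tH}\ge0$ and $v(t)>0$.

By (18), $H\mathbf1\le-(\alpha/4)\mathbf1$ and $\dot v(0)\le0$. Hence $\dot v(t)=e^{tH}\dot v(0)\le0$. The boxes therefore stay in the region where (2) is valid, and i) follows.

Since $\|e^{tH}\|_\infty\le e^{-\alpha t/4}$, we have $\|v(t)\|_\infty\le re^{-\alpha t/4}+4\kappa\|\eta\|_\infty/\alpha$. A solution starting in $\mathcal P(0)$ stays there by i). Thus $y=Tx$ satisfies $\frac d{dt}|y|\le H|y|+|T|\eta$ almost everywhere, and comparison gives $|y(t)|\le v(t)$. This proves iii). ∎

**Remark 1** (Certified radius and disturbance). Suppose that, for every $r\le r_0$, the enclosure holds with $\|\Delta\|_\infty\le\beta r$ and $\|\eta\|_\infty\le\beta(r^2+\bar w)$, where $\bar w$ bounds the disturbance. Then (18) holds for $r=\min\{r_0,\alpha/(8\beta\kappa)\}$ and $\bar w\le r^2$. For fixed $L,M,\alpha,\beta,r_0$, both the certified inner radius and the tolerated disturbance are therefore at least $n^{-O(\log n)}$.

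## VI. Examples and Limitations

The next two examples satisfy $\|A+I\|\le5/8$. Assumption 2 therefore holds with $M=1$ and constants independent of $n$, and Theorem 2 gives condition number $n^{O(\log n)}$ for both.

**Example 1** (Eigenvector bases). Let $A=-I+\frac12J_n+D$, where $D$ is diagonal with distinct entries in $[0,1/8]$. At $z=-3/4$, the $(1,n)$ entry of $(z-A)^{-1}$ is at least $2^{n+1}$. The distance from $z$ to the spectrum is at least $1/8$, so any $T$ that diagonalizes $A$ satisfies $\|(z-A)^{-1}\|_\infty\le8\kappa(T)$. Hence every Jordan basis has $\kappa(T)\ge2^{n-2}$.

**Example 2** (Scaled Schur bases). Let $n=16m$, let $H$ be an orthogonal $16\times16$ matrix with entries $\pm1/4$, and put
$$A=-I+\tfrac12J_m\otimes H+\tfrac1{16}J_n.$$
Then $A+I$ is strictly upper triangular with no zero on its superdiagonal, so its real Schur basis is the standard basis up to signs. Let $T=\operatorname{diag}(1/v_i)$ with $v>0$. If $\mu_\infty(TAT^{-1})\le0$, then $v_i\ge\sum_{j\ne i}|A_{ij}|v_j$ for all $i$. The minimum of $v$ on each block of sixteen coordinates is then at least $15/8$ times its minimum on the next block. Hence $\kappa(T)\ge(15/8)^{m-1}$.

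**Proposition 2** (Limits of the results).

i) The threshold $1/\sqrt2$ on the damping ratio cannot be lowered. For even $n$ and $\beta>1$, no real matrix whose eigenvalues are all $-1\pm\mathrm i\beta$ is similar to a real $Q$ with $\mu_\infty(Q)\le0$.

ii) Transient growth must enter the bound. If $\mu_\infty(TAT^{-1})\le0$, then $\kappa(T)\ge\sup_{t\ge0}\|e^{tA}\|_\infty$.

iii) For the normal form of Theorem 1, the bound $\exp O(\log^2(n/\varepsilon))$ cannot in general be replaced by $\exp o(\log^2(n/\varepsilon))$.

*Proof.* (Part i). Diagonal dominance gives $\operatorname{tr}Q^2\ge\sum_iQ_{ii}^2-\sum_{i\ne j}Q_{ij}^2\ge0$, whereas the eigenvalues give $\operatorname{tr}Q^2=n(1-\beta^2)<0$.

(Part ii). The hypothesis implies $\|Te^{tA}T^{-1}\|_\infty\le1$.

(Part iii). Take $\Omega=\{|z|<0.9\}$, $\mathcal K=\{|z|\le3/4\}$, $A=\frac12I+\frac14J_n$ and $\varepsilon=4^{-n}$. Suppose $TAT^{-1}$ is within $\varepsilon$ of a normal form as in Theorem 1.

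If $d\ge1$, one row of $TAT^{-1}$ has Euclidean norm at most $\varepsilon$ and the others have norm at most two. Hadamard's inequality then gives $2^{-n}=\det A\le2^{-n-1}$, which is false. So $d=0$.

The nilpotent matrix $Q=T(A-\frac12I)T^{-1}$ is therefore within $\sqrt n\,\varepsilon$ of the normal matrix $\Lambda-\frac12I$ in spectral norm. Consider the closed discs of radius $\sqrt n\,\varepsilon$ about the eigenvalues of $\Lambda-\frac12I$. By the Bauer–Fike theorem and continuity of eigenvalues, each connected component of their union contains an eigenvalue of $Q$, hence contains zero. Thus $\|Q\|\le2n^{3/2}\varepsilon$. Finally,
$$4^{-(n-1)}=\|(A-\tfrac12I)^{n-1}\|\le\kappa_2(T)\|Q\|^{n-1},$$
so $\kappa_2(T)\ge(4^n/(8n^{3/2}))^{n-1}$. The logarithm of this bound has order $n^2$, while $\log(n/\varepsilon)=O(n)$. ∎

Part iii) concerns this particular normal form. It does not exclude a polynomial bound in Theorem 2.

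## VII. Conclusions

For well-damped linearizations with a fixed ratio of norm to margin, diagonal dominance can be achieved with condition number $n^{O(\log n)}$ times the overshoot. The interval test of [1] then certifies nested invariant parallelotopes, still with only $2n$ faces, and its guarantees lose only quasi-polynomial factors in the dimension. The main tool is a Jordan form whose error is small in the transformed coordinates. It remains open whether a polynomial condition number suffices in Theorem 2, and whether the construction can be made numerically practical.
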